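\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dif}{dif}
\DeclareMathOperator{\tr}{tr}
\def\F{\mathrm{F}}
\def\HH{\mathrm{H}}
\def\TT{\mathrm{T}}
\def\UI{\mathrm{ui}}
\def\ii{\mathrm{i}}
\def\bbC{\mathbb{C}}
\def\bbZ{\mathbb{Z}}
\def\cR{\mathcal{R}}
\def\scrB{\mathscr{B}}
\def\bT{\pmb{T}}
\def\wtd{\widetilde}
\def\what{\widehat}
\def\ud{\underline{\delta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Dimension-Free Versions of Stewart's Perturbation Theorems\\ for Invariant and Deflating Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

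\begin{document}
\maketitle

\begin{abstract}
This paper proves dimension-free variants of Stewart's theorems [{\em SIAM Rev.}, 15:727--764, 1973] for the invariant subspaces of a general matrix and the deflating subspaces of a regular pencil. The gap is the usual Frobenius-norm separation $\delta>0$ of the two diagonal blocks, the perturbation has to be small only in the spectral norm, and the bounds hold in every unitarily invariant norm. The square root of the dimension, which the equivalence of norms would bring into both the condition and the bound, is replaced by a constant times $\kappa$, essentially the ratio of the norm of the blocks to $\delta$. An example shows that the order of $\kappa$ is best possible in the spectral-norm bound, and also in the condition if the perturbed blocks are to keep a separation of order $\delta$. The proofs rest on a comparison of norms for the Sylvester operator: for coefficients of order at most $d$, spectral norm at most $1$, and Frobenius-norm separation at least $\delta\in(0,1]$, the largest possible norm of its inverse, as induced by the spectral norm, is of the exact order $\min\{\sqrt d,1/\delta\}/\delta$.
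\end{abstract}

\section{Introduction}\label{sec:intro}
Stewart's paper \cite{stew:1973} contains three perturbation theorems: for the invariant subspaces of a square matrix, for the deflating subspaces of a regular pencil, and for the singular subspaces of a rectangular matrix. Li, Truhar, and Zhang \cite{ltz:2024} showed that the third one passes from the Frobenius norm to the spectral norm and to any unitarily invariant norm, with the same gap and with no factor that grows with the size of the matrix. Their proof reduces to Sylvester equations with Hermitian coefficients, and they left the other two theorems aside. For those two the coefficients are arbitrary matrices. Our aim is to find out whether the dimension can still be removed, and at what price.

Let $G\in\bbC^{n\times n}$, and let $U=[U_1,U_2]$ be unitary, where $U_1$ has $r$ columns, $1\le r<n$, which span an invariant subspace of $G$. For $\wtd G=G+E$, write
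\begin{equation}\label{eq:G}
U^{\HH}GU=\begin{bmatrix}G_1&G_{12}\\0&G_2\end{bmatrix},\qquad
U^{\HH}\wtd GU=\begin{bmatrix}G_1+E_{11}&G_{12}+E_{12}\\E_{21}&G_2+E_{22}\end{bmatrix}.
\end{equation}
The columns of $U_1+U_2X$ span an invariant subspace of $\wtd G$ if and only if
\begin{equation}\label{eq:Riccati}
X(G_1+E_{11})-(G_2+E_{22})X=E_{21}-X(G_{12}+E_{12})X.
\end{equation}
For $A\in\bbC^{r\times r}$, $B\in\bbC^{s\times s}$, and a unitarily invariant norm $\|\cdot\|_{\UI}$, the {\em separation\/} of $A$ and $B$ is
\begin{equation}\label{eq:sep}
\sep_{\UI}(A,B)=\min_{0\ne X\in\bbC^{s\times r}}\frac{\|XA-BX\|_{\UI}}{\|X\|_{\UI}}.
\end{equation}
We write $\sep_{\F}$ and $\sep_2$ for the Frobenius and spectral norms, respectively, and put
\begin{equation}\label{eq:quantities}
\delta=\sep_{\F}(G_1,G_2),\qquad \ud=\delta-\|E_{11}\|_2-\|E_{22}\|_2,\qquad \gamma=\|G_{12}+E_{12}\|_2.
\end{equation}
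In this notation, Stewart's argument gives the following form of \cite[Theorem~4.11]{stew:1973}; see also \cite[Section~V.2]{stsu:1990}.

\begin{theorem}[Stewart]\label{thm:stew}
If $\ud>0$ and $\gamma\|E_{21}\|_{\F}/\ud^2<1/4$, then \eqref{eq:Riccati} has a solution with $\|X\|_{\F}\le2\|E_{21}\|_{\F}/\ud$.
\end{theorem}

The theorem remains true in other norms if the separation is changed along with the norm. To our knowledge, the later refinements for general matrices, such as those of Demmel \cite{demm:1987} and of Karow and Kressner \cite{kakr:2014}, tie the two together in the same way. But $\sep_{\F}$ is the quantity one normally has. It is the smallest singular value of a Kronecker sum, it equals the eigenvalue gap when the blocks are normal, and it is what standard software estimates \cite{badm:1993,kapo:1996}. The gap in \cite{ltz:2024} is a Frobenius-norm separation, too. By contrast, $\sep_2$ is explicitly known only in special cases, for example for stable Lyapunov operators \cite{heke:1988}.

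If we keep $\delta$ and know only $\|E_{21}\|_2$, then Theorem~\ref{thm:stew} says, with $d=\min\{r,n-r\}$ and for $\ud>0$, that
\begin{equation}\label{eq:naive}
\sqrt d\,\frac{\gamma\|E_{21}\|_2}{\ud^2}<\frac14
\quad\Longrightarrow\quad
\|X\|_2\le2\sqrt d\,\frac{\|E_{21}\|_2}{\ud}.
\end{equation}
This is of little use when both blocks are large, as they are when a spectrum is split in half. For normal $A$ and $B$, Bhatia, Davis, and McIntosh \cite{bhdm:1983} proved that all the separations \eqref{eq:sep} agree up to an absolute constant. We will see that this fails for general matrices, where the factor $\sqrt d$ can really occur. Yet the loss stops growing once $d$ exceeds the square of the condition number of the Sylvester equation. Let
\begin{equation}\label{eq:kappa}
\rho(A,B)=\min_{z\in\bbC}\,\min\{\|A-zI\|_2,\|B-zI\|_2\},\qquad
\kappa=\frac{\rho(G_1,G_2)+\delta}{\ud}.
\end{equation}
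Theorem~\ref{thm:inv} states that, for $\ud>0$ and every unitarily invariant norm,
\begin{equation}\label{eq:goal}
\kappa\,\frac{\gamma\|E_{21}\|_2}{\ud^2}\le\frac1{32}
\quad\Longrightarrow\quad
\|X\|_{\UI}\le8\kappa\,\frac{\|E_{21}\|_{\UI}}{\ud},
\end{equation}
and that the perturbed diagonal blocks then have Frobenius-norm separation at least $\ud/2$. Theorem~\ref{thm:defl} is its counterpart for pencils. By Theorem~\ref{thm:sharp}, no quantity of smaller order than $\kappa$ will do in the spectral-norm bound, nor in the condition if the statement about the perturbed blocks is to be kept.

Behind \eqref{eq:goal} is the inequality
\begin{equation}\label{eq:square}
\sep_{\UI}(A,B)\ge\frac{\sep_{\F}(A,B)^2}{4\,[\rho(A,B)+\sep_{\F}(A,B)]},
\end{equation}
valid for all square $A$ and $B$ with disjoint spectra. Its proof starts from Rosenblum's integral for the solution of the Sylvester equation \cite{rose:1956}. That integral is usually estimated through the product of two resolvent norms (see, e.g., \cite{neva:2019}), which is too crude here. We use instead that, for a right-hand side of rank one, the integrand is a matrix of rank one that can be written in terms of the solution itself.

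Section~\ref{sec:prelim} prepares three lemmas. Section~\ref{sec:main} proves \eqref{eq:square}, its analogue for pencils, and the two perturbation theorems. Section~\ref{sec:discuss} establishes sharpness and shows that nothing like \eqref{eq:square} holds for matrix equations with three terms. Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation}.
The superscripts $\HH$ and $\TT$ stand for the conjugate transpose and the transpose, $\cR(Z)$ is the column space of $Z$, $\eig(A)$ is the spectrum of $A$, $e_j$ is the $j$th column of $I$, and $\ii=\sqrt{-1}$. The singular values of $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$, continued by zeros, and $\sigma_{\min}$ is the smallest singular value of a square matrix. The trace norm is $\|Z\|_{\tr}=\sum_j\sigma_j(Z)$, and the Ky Fan norms are $\|Z\|_{(k)}=\sum_{j\le k}\sigma_j(Z)$. Every $\|\cdot\|_{\UI}$ is normalized to agree with $\|\cdot\|_2$ on matrices of rank one. We write $R_A(z)=(zI-A)^{-1}$. As in \cite{ltz:2024}, the norm of a pair $(X,Y)$ is that of $\diag(X,Y)$, and so is its rank.

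\section{Preliminaries}\label{sec:prelim}
This section has three lemmas. The first is a standard interpolation argument. The second replaces a contour integral by an area integral, as in the functional calculus of Helffer and Sj\"ostrand \cite{hesj:1989}. The third appears to be new and is the key to what follows.

We first recall two facts. Directly from \eqref{eq:sep},
\begin{equation}\label{eq:sep-Lip}
\sep_{\F}(A+E,B+F)\ge\sep_{\F}(A,B)-\|E\|_2-\|F\|_2 .
\end{equation}
Also, every separation is at most Varah's \cite{vara:1979}:
\begin{equation}\label{eq:varah}
\sep_{\UI}(A,B)\le\sep_\lambda(A,B):=\min_{z\in\bbC}\,[\sigma_{\min}(zI-A)+\sigma_{\min}(zI-B)].
\end{equation}
To see this, take $X=yx^{\HH}$ in \eqref{eq:sep}, with unit vectors that minimize $\|x^{\HH}(zI-A)\|_2$ and $\|(zI-B)y\|_2$.

Let $\scrB$ be $\bbC^{s\times r}$ or $\bbC^{s\times r}\times\bbC^{s\times r}$, pairs being regarded as block diagonal matrices. The {\em transpose\/} $\Phi'$ of a linear operator $\Phi$ on $\scrB$ acts on the corresponding space of $r\times s$ matrices or pairs, and is defined by $\tr(W\Phi(Z))=\tr(\Phi'(W)Z)$.

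\begin{lemma}\label{lm:interp}
Suppose that $\|\Phi(S)\|_{\tr}\le c_1\|S\|_2$ and $\|\Phi'(S')\|_{\tr}\le c_2\|S'\|_2$ for all $S$ and $S'$ of rank one. Then, for all $Z\in\scrB$,
$$
\|\Phi(Z)\|_{\UI}\le\max\{c_1,c_2\}\,\|Z\|_{\UI},\qquad \|\Phi(Z)\|_{\F}\le\sqrt{c_1c_2}\,\|Z\|_{\F}.
$$
\end{lemma}

\begin{proof}
By the SVD, the norms of $\Phi$ and $\Phi'$ induced by the trace norm are at most $c_1$ and $c_2$. By duality, the norm of $\Phi$ induced by the spectral norm is at most $c_2$. Given $Z$ and $k$, split $Z=Z_1+Z_2$ within $\scrB$ by keeping the singular vectors and replacing $\sigma_j(Z)$ with $\max\{\sigma_j-\sigma_k,0\}$ and $\min\{\sigma_j,\sigma_k\}$, respectively. Then
$$
\|\Phi(Z)\|_{(k)}\le c_1\|Z_1\|_{\tr}+c_2k\|Z_2\|_2\le\max\{c_1,c_2\}\,\|Z\|_{(k)},
$$
and Fan's dominance theorem \cite[Theorem~IV.2.2]{bhat:1997} gives the first inequality. The square of the norm of $\Phi$ induced by $\|\cdot\|_{\F}$ is an eigenvalue of $\Phi^*\Phi$, where $\Phi^*(Z)=\Phi'(Z^{\HH})^{\HH}$. It is therefore bounded by the norm of $\Phi^*\Phi$ induced by the trace norm, which is at most $c_1c_2$.
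\end{proof}

\begin{lemma}\label{lm:measure}
Let $\delta>0$, and let $f:\bbC\to[0,\infty)$ be a Lipschitz function such that $\{f\le3\delta/4\}$ is bounded. There is a complex measure $\mu$, supported in $\{\delta/4\le f\le3\delta/4\}$, with
$$
d|\mu|\le\frac{|\nabla f|}{\pi\delta}\,dx\,dy\qquad(z=x+\ii y),
$$
that has the following property. If $F$ is a rational matrix function with no pole in $\{\delta/4\le f\le3\delta/4\}$, then $\int F\,d\mu$ is the sum of the residues of $F$ in $\{f<\delta/4\}$.
\end{lemma}

\begin{proof}
Let $\chi=\varphi\circ f$, where $\varphi$ equals $1$ on $[0,\delta/4]$, vanishes on $[3\delta/4,\infty)$, and is linear in between. Put $d\mu=-\pi^{-1}(\partial\chi/\partial\bar z)\,dx\,dy$. The bound on $d|\mu|$ holds because $|\partial\chi/\partial\bar z|=|\nabla\chi|/2\le|\nabla f|/\delta$ almost everywhere. The function $\chi$ has compact support, equals $1$ near the poles in $\{f<\delta/4\}$, and equals $0$ near the other poles. For a smooth function with these three properties, the residue formula follows from Green's theorem applied to $\chi F$ outside small discs around the poles. Mollifying $\chi$ gives the Lipschitz case.
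\end{proof}

\begin{lemma}\label{lm:key}
Let $\mu$ be a complex measure and $Z=\int M(z)\,d\mu(z)$, where $M(z)$ has rank at most one for every $z$ in the support of $\mu$, and
$$
M(z)=Z_1P(z)+Q(z)Z_2,\qquad \int\big(\|P(z)\|_2+\|Q(z)\|_2\big)\,d|\mu|(z)\le K
$$
for some constant matrices $Z_1$ and $Z_2$. The following statements hold.
\begin{enumerate}[{\rm (a)}]
\item If $Z_1=Z_2=Z$, then
\begin{equation}\label{eq:tail}
\sum_{j>m}\sigma_j(Z)\le K\sigma_{m+1}(Z)\quad\mbox{for all $m\ge0$},
\end{equation}
and $\|Z\|_{\tr}\le\sqrt{2K}\,\|Z\|_{\F}$.
\item In general, $\|Z\|_{\tr}\le2^{5/4}\sqrt K\,\max\{\|Z\|_{\F},\|Z_1\|_{\F},\|Z_2\|_{\F}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $m\ge0$. Let $I-\Pi_1$ be the orthogonal projector onto $m$ leading left singular vectors of $Z_1$, and $I-\Pi_2$ the one onto $m$ leading right singular vectors of $Z_2$ (onto all of them if there are fewer than $m$). Then $\|\Pi_1Z_1\|_2=\sigma_{m+1}(Z_1)$ and $\|Z_2\Pi_2\|_2=\sigma_{m+1}(Z_2)$. Since $\Pi_1M(z)\Pi_2$ has rank at most one,
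$$
\|\Pi_1M(z)\Pi_2\|_{\tr}=\|\Pi_1M(z)\Pi_2\|_2\le\sigma_{m+1}(Z_1)\|P(z)\|_2+\sigma_{m+1}(Z_2)\|Q(z)\|_2 .
$$
Integration gives
\begin{equation}\label{eq:key-1}
\|\Pi_1Z\Pi_2\|_{\tr}\le K\max\{\sigma_{m+1}(Z_1),\sigma_{m+1}(Z_2)\}.
\end{equation}
For item (a), take both projectors from one SVD of $Z$. Then \eqref{eq:key-1} is \eqref{eq:tail}, and hence
$$
\|Z\|_{\tr}^2\le2\sum_i\sigma_i(Z)\sum_{j\ge i}\sigma_j(Z)\le2K\sum_i\sigma_i(Z)^2 .
$$
For item (b), let $\omega$ be the largest of the three Frobenius norms. The right-hand side of \eqref{eq:key-1} is at most $K\omega/\sqrt{m+1}$. The matrix $Z-\Pi_1Z\Pi_2$ has rank at most $2m$ and Frobenius norm at most $\omega$. Therefore $\|Z\|_{\tr}\le(\sqrt{2m}+K/\sqrt{m+1})\,\omega$. Now take $m=\lfloor K/\sqrt2\rfloor$.
\end{proof}

\begin{remark}
It is well known that a Sylvester equation with a right-hand side of low rank tends to have a solution of low numerical rank; see \cite{baes:2015,beto:2017} and the references there. The customary proofs use rational approximation, and for nonnormal coefficients they carry a prefactor such as an eigenvector condition number or a resolvent integral. What matters in \eqref{eq:tail} is that every tail is compared with its own first term. This is why the final constant is $\sqrt{2K}$, without a logarithm.
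\end{remark}

\section{Main Results}\label{sec:main}
We begin with the comparison of the separations. By \eqref{eq:varah}, any one of them may serve as $\delta_0$ in the next theorem, and the choice $\delta_0=\sep_{\F}(A,B)$ gives \eqref{eq:square}.

\begin{theorem}\label{thm:sep}
Let $A\in\bbC^{r\times r}$, $B\in\bbC^{s\times s}$, and $0<\delta_0\le\sep_\lambda(A,B)$, and put $\kappa_0=1+\rho(A,B)/\delta_0$. Then, for every unitarily invariant norm,
\begin{equation}\label{eq:sep-equiv}
\frac1{4\kappa_0}\,\sep_{\F}(A,B)\le\sep_{\UI}(A,B)\le6\kappa_0\,\sep_{\F}(A,B).
\end{equation}
\end{theorem}

\begin{proof}
Transposition shows that $(A,B)$ and $(B^{\TT},A^{\TT})$ have the same separations. So we may assume that $\rho(A,B)=\|A-z_0I\|_2$ for some $z_0$. Apply Lemma~\ref{lm:measure} with $\delta_0$ and $f(z)=\sigma_{\min}(zI-A)$. We have $|\nabla f|\le1$, and the support of $\mu$ lies in the disc of radius $\kappa_0\delta_0$ about $z_0$. Hence $|\mu|(\bbC)\le\kappa_0^2\delta_0$.

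By \eqref{eq:varah}, $\sigma_{\min}(zI-B)\ge\delta_0-f(z)$. Thus $f=0$ on $\eig(A)$ and $f\ge\delta_0$ on $\eig(B)$, while on the support of $\mu$
$$
\|R_A(z)\|_2+\|R_B(z)\|_2\le\frac1{f(z)}+\frac1{\delta_0-f(z)}\le\frac{16}{3\delta_0}.
$$
Consequently,
\begin{equation}\label{eq:K}
\int R_A\,d\mu=I,\qquad\int R_B\,d\mu=0,\qquad
\int\big(\|R_A\|_2+\|R_B\|_2\big)\,d|\mu|\le K:=\frac{16}3\kappa_0^2 .
\end{equation}

Let $\bT(X)=XA-BX$, whose transpose is $\bT'(Y)=AY-YB$. Suppose that $S=\bT(X)$ and $S'=\bT'(Y)$ have rank one and norm one. The matrices
$$
R_BSR_A=XR_A-R_BX,\qquad R_AS'R_B=R_AY-YR_B
$$
have rank one, and by \eqref{eq:K} their integrals are $X$ and $Y$. So Lemma~\ref{lm:key}(a) applies to both $X$ and $Y$. Since $\bT$ and $\bT'$ have the same singular values,
\begin{equation}\label{eq:tr-bd}
\max\{\|X\|_{\tr},\|Y\|_{\tr}\}\le\frac{\sqrt{2K}}{\sep_{\F}(A,B)}\le\frac{4\kappa_0}{\sep_{\F}(A,B)} .
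\end{equation}
Lemma~\ref{lm:interp} with $\Phi=\bT^{-1}$ now yields the first inequality in \eqref{eq:sep-equiv}.

For the second one, let $k=\min\{\lceil K\rceil,r,s\}\le19\kappa_0^2/3$, and let $\phi$ be the value of $\|\cdot\|_{\UI}$ on partial isometries of rank $k$. By \eqref{eq:tail}, $\|X\|_{\tr}\le2\|X\|_{(k)}$ and $\|Y\|_{\tr}\le2\|Y\|_{(k)}$. Fan's dominance theorem gives
$$
\|X\|_{(k)}\le\frac k\phi\,\|X\|_{\UI}\le\frac{k}{\phi\,\sep_{\UI}(A,B)} .
$$
For a suitable partial isometry $W$ of rank $k$,
$$
\|Y\|_{(k)}=\tr(YW)=\tr\big(S'\bT^{-1}(W)\big)\le\|\bT^{-1}(W)\|_{\UI}\le\frac{\phi}{\sep_{\UI}(A,B)} .
$$
The second inequality of Lemma~\ref{lm:interp} gives $\sep_{\UI}(A,B)\le2\sqrt k\,\sep_{\F}(A,B)$, and $2\sqrt k\le6\kappa_0$.
\end{proof}

Inserting \eqref{eq:square} into Stewart's fixed point argument would put $\kappa^2$ into the condition of \eqref{eq:goal}. To get the first power, we absorb the quadratic term of \eqref{eq:Riccati} into a coefficient, as some refinement iterations do \cite{demm:1987}, and apply Theorem~\ref{thm:sep} anew at every step. The iterates stay in a ball of the spectral norm and converge in the Frobenius norm.

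\begin{theorem}\label{thm:inv}
Let $G$ and $\wtd G$ be as in \eqref{eq:G}, and let $\ud$, $\gamma$, and $\kappa$ be as in \eqref{eq:quantities} and \eqref{eq:kappa}. If
\begin{equation}\label{eq:cond}
\ud>0\quad\mbox{and}\quad\tau:=\kappa\,\frac{\gamma\|E_{21}\|_2}{\ud^2}\le\frac1{32},
\end{equation}
then the following statements hold:
\begin{enumerate}[{\rm (a)}]
\item equation \eqref{eq:Riccati} has exactly one solution $X$ with $\gamma\|X\|_2\le\ud/4$, and for every unitarily invariant norm it satisfies
\begin{equation}\label{eq:X-bd}
\|X\|_{\UI}\le8\kappa\,\frac{\|E_{21}\|_{\UI}}{\ud},\qquad\|X\|_{\F}\le\frac43\,\frac{\|E_{21}\|_{\F}}{\ud};
\end{equation}
\item $\cR(U_1+U_2X)$ is an invariant subspace of $\wtd G$ whose canonical angles $\Theta$ with $\cR(U_1)$ satisfy $\|\tan\Theta\|_{\UI}=\|X\|_{\UI}$, and $\eig(\wtd G)$ is the multiset union of the spectra of
\begin{equation}\label{eq:newblocks}
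\what G_1=G_1+E_{11}+(G_{12}+E_{12})X,\qquad\what G_2=G_2+E_{22}-X(G_{12}+E_{12});
\end{equation}
\item $\sep_{\F}(\what G_1,\what G_2)\ge\ud/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $A=G_1+E_{11}$, $B=G_2+E_{22}$, and $H=G_{12}+E_{12}$, and let $\mathscr X=\{X:\gamma\|X\|_2\le\ud/4\}$. For $X\in\mathscr X$, \eqref{eq:sep-Lip} and the definition of $\ud$ give
$$
\sep_{\F}(A+HX,B)\ge\delta_0:=\tfrac34\ud,\qquad\rho(A+HX,B)+\delta_0\le\rho(G_1,G_2)+\delta=\kappa\ud .
$$
By Theorem~\ref{thm:sep}, $\sep_{\UI}(A+HX,B)\ge\delta_0^2/(4\kappa\ud)\ge\ud/(8\kappa)$. Hence the solution $X^+$ of
\begin{equation}\label{eq:iter}
X^+(A+HX)-BX^+=E_{21}
\end{equation}
obeys both bounds in \eqref{eq:X-bd}. In particular $\gamma\|X^+\|_2\le8\tau\ud\le\ud/4$, so that $X^+\in\mathscr X$. For $X_1,X_2\in\mathscr X$, subtracting the two equations \eqref{eq:iter} gives
$$
(X_1^+-X_2^+)(A+HX_1)-B(X_1^+-X_2^+)=-X_2^+H(X_1-X_2),
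$$
and therefore $\|X_1^+-X_2^+\|_{\F}\le\frac13\|X_1-X_2\|_{\F}$. So $X\mapsto X^+$ has exactly one fixed point in the closed set $\mathscr X$. Its fixed points are the solutions of \eqref{eq:Riccati}, which proves item (a). Item (b) follows from
$$
\begin{bmatrix}I&0\\-X&I\end{bmatrix}U^{\HH}\wtd GU\begin{bmatrix}I&0\\X&I\end{bmatrix}
=\begin{bmatrix}\what G_1&H\\0&\what G_2\end{bmatrix}
$$
and the fact that the nonzero singular values of $X$ are the tangents of the nonzero canonical angles \cite{stsu:1990}. Item (c) follows from \eqref{eq:sep-Lip}.
\end{proof}

We turn to pencils. Given $A_1,B_1\in\bbC^{r\times r}$ and $A_2,B_2\in\bbC^{s\times s}$, the Sylvester operator is replaced by the coupled operator
\begin{equation}\label{eq:T-pencil}
\bT(X,Y)=(YA_1-A_2X,\;YB_1-B_2X)
\end{equation}
on $\bbC^{s\times r}\times\bbC^{s\times r}$, and the separation by
$$
\dif_{\UI}=\dif_{\UI}(A_1,B_1;A_2,B_2)=\min_{(X,Y)\ne0}\frac{\|\bT(X,Y)\|_{\UI}}{\|(X,Y)\|_{\UI}} .
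$$
None of the four coefficients is assumed to be nonsingular. A reduction to Theorem~\ref{thm:sep} by inverting some of them would bring in their condition numbers, so we work on the Riemann sphere instead.

\begin{theorem}\label{thm:dif}
Suppose that $0<\delta_0\le\dif_{\F}$, and that $\|\beta B_i-\alpha A_i\|_2\le\rho_0$ for $i=1,2$ whenever $|\alpha|^2+|\beta|^2=1$. Then, for every unitarily invariant norm,
$$
\dif_{\UI}\ge\frac{\delta_0^2}{23\rho_0}.
$$
\end{theorem}

\begin{proof}
Two operations preserve the hypotheses. A {\em rotation\/} replaces $(A_i,B_i)$ by $(aA_i+bB_i,\,-\bar bA_i+\bar aB_i)$ for $i=1,2$, where $|a|^2+|b|^2=1$; it mixes the two components of $\bT(X,Y)$ unitarily. A {\em transposition\/} replaces $(A_1,B_1;A_2,B_2)$ by $(A_2^{\TT},B_2^{\TT};A_1^{\TT},B_1^{\TT})$ and $(X,Y)$ by $(Y^{\TT},X^{\TT})$; it transposes and negates both components.

{\em Step 1: the measure.} As in Demmel and K{\aa}gstr\"om \cite{deka:1987}, we have
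\begin{equation}\label{eq:dif-lambda}
\sigma_{\min}(\beta B_1-\alpha A_1)+\sigma_{\min}(\beta B_2-\alpha A_2)\ge\delta_0
\quad\mbox{whenever $|\alpha|^2+|\beta|^2=1$}.
\end{equation}
Indeed, by a rotation it suffices to consider $(\alpha,\beta)=(1,0)$. Take unit vectors with $\|x^{\HH}A_1\|_2=\sigma_{\min}(A_1)$ and $\|A_2y\|_2=\sigma_{\min}(A_2)$, and let $(X,Y)=(yx^{\HH}B_1,\,B_2yx^{\HH})$, or $(X,Y)=(yx^{\HH},0)$ if the former pair vanishes. The second component of $\bT(X,Y)$ is zero, and the first has Frobenius norm at most $\sigma_{\min}(A_1)\|Y\|_{\F}+\sigma_{\min}(A_2)\|X\|_{\F}$. This proves \eqref{eq:dif-lambda}.

There is a rotation that makes $B_2$ singular. Suppose it has been applied. Then $\sigma_{\min}(B_1)\ge\delta_0$ by \eqref{eq:dif-lambda}. Put
$$
\langle z\rangle=\sqrt{1+|z|^2},\qquad R_i(z)=(zB_i-A_i)^{-1},\qquad f(z)=\sigma_{\min}(zB_1-A_1)/\langle z\rangle .
$$
Since $f(z)\to\sigma_{\min}(B_1)$ as $z\to\infty$, the set $\{f\le3\delta_0/4\}$ is bounded. The function $\sigma_{\min}(\beta B_1-\alpha A_1)$ of $(\alpha,\beta)$ has Lipschitz constant at most $\rho_0$ and is not affected by a common unimodular factor. Up to such a factor, the unit vector $(1,z)/\langle z\rangle$ moves by $|dz|/\langle z\rangle^2$. Hence $|\nabla f|\le\rho_0/\langle z\rangle^2$.

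Let $\mu$ be the measure of Lemma~\ref{lm:measure} for $\delta_0$ and $f$. The poles of $R_1$ lie in $\{f=0\}$. By \eqref{eq:dif-lambda}, $zB_2-A_2$ is nonsingular on the nonempty set $\{f<\delta_0\}$, and $\|R_1\|_2+\|R_2\|_2\le16/(3\delta_0\langle z\rangle)$ on the support of $\mu$. Since $\iint\langle z\rangle^{-3}dx\,dy=2\pi$, we obtain
\begin{equation}\label{eq:K-pencil}
\int R_1\,d\mu=B_1^{-1},\quad\int R_2\,d\mu=0,\quad
\rho_0\int\big(\|R_1\|_2+\|R_2\|_2\big)\,d|\mu|\le K:=\frac{32}3\,\frac{\rho_0^2}{\delta_0^2}.
\end{equation}
Note that $2^{5/4}\sqrt K\le8\rho_0/\delta_0$.

{\em Step 2: the operator $\bT$.} Suppose that $\bT(X,Y)$ has rank one and norm one, so that $\|(X,Y)\|_{\F}\le1/\delta_0$. After the rotation of Step~1, the components $S_1$ and $S_2$ of $\bT(X,Y)$ are multiples of one matrix of rank one. Since $Y(zB_1-A_1)-(zB_2-A_2)X=zS_2-S_1$, the matrix
$$
R_2(S_1-zS_2)R_1B_1=XR_1B_1-R_2YB_1
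$$
has rank at most one. Its integral is $X$. Lemma~\ref{lm:key}(b) with $Z_1=X$ and $Z_2=YB_1/\rho_0$ gives $\|X\|_{\tr}\le8\rho_0/\delta_0^2$. The same argument, preceded by a transposition, bounds $\|Y\|_{\tr}$. Thus $\|(X,Y)\|_{\tr}\le16\rho_0/\delta_0^2$.

{\em Step 3: the operator $\bT'$.} We have $\bT'(\Gamma,\Omega)=(-\Gamma A_2-\Omega B_2,\;A_1\Gamma+B_1\Omega)$. Suppose that this pair has rank one and norm one. After a transposition if necessary,
$$
A_1\Gamma+B_1\Omega=0,\qquad\Gamma A_2+\Omega B_2=S,
$$
where $S$ has rank one, and $\|(\Gamma,\Omega)\|_{\F}\le1/\delta_0$. These relations keep their form under the rotation of Step~1 if $\Gamma$ and $\Omega$ are mixed unitarily as well. That mixing changes $\|\Gamma\|_{\tr}+\|\Omega\|_{\tr}$ by a factor of at most $\sqrt2$. After the rotation, $\Omega=-B_1^{-1}A_1\Gamma$ and
$$
S=(zI-B_1^{-1}A_1)\Gamma B_2-\Gamma(zB_2-A_2).
$$
Therefore the rank-one matrix $M(z)=-R_1B_1SR_2$ satisfies
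$$
M(z)=R_1B_1\Gamma-\Gamma B_2R_2,\qquad zM(z)=R_1A_1\Gamma-\Gamma A_2R_2 .
$$
By \eqref{eq:K-pencil}, the integrals of these two functions are $\Gamma$ and $-\Omega$. Lemma~\ref{lm:key}(b) with $Z_1=Z_2=\Gamma$ bounds each of $\|\Gamma\|_{\tr}$ and $\|\Omega\|_{\tr}$ by $8\rho_0/\delta_0^2$. So the original pair has trace norm at most $16\sqrt2\,\rho_0/\delta_0^2<23\rho_0/\delta_0^2$.

Lemma~\ref{lm:interp} with $\Phi=\bT^{-1}$ completes the proof.
\end{proof}

Now let $zB-A$ be a regular pencil of order $n$, and let $U=[U_1,U_2]$ and $V=[V_1,V_2]$ be unitary matrices such that
\begin{equation}\label{eq:pencil}
U^{\HH}AV=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad
U^{\HH}BV=\begin{bmatrix}B_1&B_{12}\\0&B_2\end{bmatrix},
\end{equation}
with leading blocks of order $r$. Perturb $(A,B)$ to $(A+E,B+F)$, and partition $U^{\HH}EV=[E_{ij}]$ and $U^{\HH}FV=[F_{ij}]$ conformably. With the abbreviation $\nu(M,N)=(\|M\|_2^2+\|N\|_2^2)^{1/2}$, put
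\begin{subequations}\label{eq:quantities-pencil}
\begin{gather}
\delta=\dif_{\F}(A_1,B_1;A_2,B_2),\qquad\ud=\delta-\nu(E_{11},F_{11})-\nu(E_{22},F_{22}),\\
\gamma=\nu(A_{12}+E_{12},B_{12}+F_{12}),\qquad\kappa=\frac{\max_i\nu(A_i,B_i)+\delta}{\ud}.
\end{gather}
\end{subequations}

\begin{theorem}\label{thm:defl}
In the setting of \eqref{eq:pencil} and \eqref{eq:quantities-pencil}, if
$$
\ud>0\quad\mbox{and}\quad\kappa\,\frac{\gamma\max\{\|E_{21}\|_2,\|F_{21}\|_2\}}{\ud^2}\le\frac1{164},
$$
then there exist $X,Y\in\bbC^{(n-r)\times r}$ for which the following statements hold:
\begin{enumerate}[{\rm (a)}]
\item for every unitarily invariant norm,
$$
\|(X,Y)\|_{\UI}\le41\kappa\,\frac{\|(E_{21},F_{21})\|_{\UI}}{\ud},\qquad
\|(X,Y)\|_{\F}\le\frac43\,\frac{\|(E_{21},F_{21})\|_{\F}}{\ud};
$$
\item $\cR(V_1+V_2X)$ and $\cR(U_1+U_2Y)$ are right and left deflating subspaces of the perturbed pencil, which is equivalent to a block upper triangular pencil with the diagonal blocks
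\begin{align*}
\what A_1&=A_1+E_{11}+(A_{12}+E_{12})X,&\what A_2&=A_2+E_{22}-Y(A_{12}+E_{12}),\\
\what B_1&=B_1+F_{11}+(B_{12}+F_{12})X,&\what B_2&=B_2+F_{22}-Y(B_{12}+F_{12});
\end{align*}
\item $\dif_{\F}(\what A_1,\what B_1;\what A_2,\what B_2)\ge\ud/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Adding $(M,N)$ to either pair of coefficients in \eqref{eq:T-pencil} lowers $\dif_{\F}$ by at most $\nu(M,N)$. For $X\in\mathscr X=\{X:\gamma\|X\|_2\le\ud/4\}$, let $\bT_X$ be the operator \eqref{eq:T-pencil} with the coefficients $(\what A_1,\what B_1;A_2+E_{22},B_2+F_{22})$. Theorem~\ref{thm:dif} applies to it with $\delta_0=3\ud/4$ and $\rho_0=\kappa\ud$, and $23\cdot16/9<41$. Hence $(X^+,Y^+)=\bT_X^{-1}(E_{21},F_{21})$ obeys the bounds in item (a). In particular, $X^+$ and $Y^+$ belong to $\mathscr X$. For $X_1,X_2\in\mathscr X$ and $W=X_1-X_2$,
$$
\bT_{X_1}(X_1^+-X_2^+,\,Y_1^+-Y_2^+)=-\big(Y_2^+(A_{12}+E_{12})W,\;Y_2^+(B_{12}+F_{12})W\big),
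$$
so that $\|X_1^+-X_2^+\|_{\F}\le\frac13\|W\|_{\F}$. Let $X=X^+$ be the fixed point and $Y=Y^+$. Multiply $U^{\HH}(A+E)V$ and $U^{\HH}(B+F)V$ by $\left[\begin{smallmatrix}I&0\\-Y&I\end{smallmatrix}\right]$ from the left and by $\left[\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right]$ from the right. The equation $\bT_X(X,Y)=(E_{21},F_{21})$ says that both $(2,1)$ blocks vanish, which is item (b). Item (c) follows from the first sentence of this proof.
\end{proof}

\section{Discussions}\label{sec:discuss}
For singular subspaces, the passage to the spectral norm costs a factor of at most $\pi/2$ in the bound \cite{ltz:2024}. We now show that in our setting the factor $\kappa$ is unavoidable. In this section, $c$ and $C$ denote positive absolute constants that may change from line to line, $k\ge2$ is an integer, and $\ell=2^k$.

The example has two ingredients. The first is the weighted cyclic shift $J\in\bbC^{k\times k}$ given by $Je_j=2e_{j+1}$ for $j<k$ and $Je_k=2^{1-k}e_1$. It satisfies $\|J\|_2=2$ and $J^k=I$, and, for $m\in\bbZ$,
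\begin{equation}\label{eq:J-powers}
e_k^{\TT}J^me_1=\begin{cases}\ell/2,&\mbox{if $m\equiv-1\pmod k$},\\0,&\mbox{otherwise}.\end{cases}
\end{equation}
From $R_J(z)=(z^k-1)^{-1}\sum_{j=0}^{k-1}z^{k-1-j}J^j$ we get
\begin{equation}\label{eq:J-res}
\|R_J(z)\|_2\le\ell,\qquad|e_k^{\TT}R_J(z)e_1|\ge2\ell/5\qquad\mbox{for $|z|\le1/2$}.
\end{equation}

The second ingredient is a matrix whose spectrum is the grid $\Lambda=\{j+\ii q:\,j,q=0,1,\dots,\ell-1\}$. A normal matrix with this spectrum would lose a factor $\sqrt{\log\ell}$, so we take the eigenvectors from Babenko's conditional basis \cite{babe:1948}. Let $\mathscr H$ be the Hilbert space of arrays $u=(u_a)_{a\in\Lambda}$ with
$$
\|u\|^2=\sum_{q=0}^{\ell-1}\int_{-\pi}^{\pi}|p_q(\theta)|^2\,|\theta|^{1/2}\,d\theta,\qquad
p_q(\theta)=\sum_{j=0}^{\ell-1}u_{j+\ii q}\,e^{\ii j\theta}.
$$
An orthonormal basis identifies $\mathscr H$ with $\bbC^{\ell^2}$, and operator norms with spectral norms. Let $v\in\mathscr H$ be the array of all ones. Define $D$ on $\mathscr H$, and $\Delta$ from $\mathscr H$ to the Euclidean space $\bbC^{\Lambda}$, by
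$$
(Du)_a=a\,u_a,\qquad(\Delta u)_a=u_a-u_{a+1},
$$
where $u_{a+1}=0$ if $a+1\notin\Lambda$.

\begin{lemma}\label{lm:grid}
We have $\|D\|_2\le C\ell$, $\|v\|\le C\ell$, and $\|\Delta\|_2\le C$. Moreover, for every $b\in\Lambda+\frac12$,
$$
\|R_D(b)\|_2\le C,\qquad\|R_D(b)v\|\le C.
$$
\end{lemma}

\begin{proof}
Let $P_m$ delete the frequencies below $m$ from a Fourier series. The Riesz projection $P_0$ is bounded on $L^2([-\pi,\pi],|\theta|^{1/2}d\theta)$ \cite{babe:1948,humw:1973}, and all the $P_m$ have the same norm there. On $p_q$, the operator $D$ acts as $\ii qI+\sum_{m=1}^{\ell-1}P_m$. Hence $\|D\|_2\le C\ell$. The entries of $\Delta u$ are Fourier coefficients of the functions $(1-e^{-\ii\theta})p_q(\theta)$, and $|1-e^{-\ii\theta}|^2\le C|\theta|^{1/2}$. Hence $\|\Delta\|_2\le C$.

Let $\zeta=b-\ii q$ and $t=\operatorname{Im}\zeta$. On $p_q$, the operator $R_D(b)$ acts as convolution with the $2\pi$-periodic function
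$$
g_\zeta(\theta)=\sum_{j\in\bbZ}\frac{e^{\ii j\theta}}{\zeta-j}=\frac{2\pi\ii\,e^{\ii\zeta\theta}}{e^{2\pi\ii\zeta}-1},\qquad0<\theta<2\pi .
$$
Since $e^{2\pi\ii\zeta}=-e^{-2\pi t}$, we have $|g_\zeta(\theta)|\le2\pi e^{-|t||\theta|}$ for $0<|\theta|\le\pi$. So the convolution is bounded pointwise by $\int|p_q|\,d\theta$. As $|\theta|^{-1/2}$ is integrable, the Cauchy--Schwarz inequality gives $\|R_D(b)\|_2\le C$. The $q$th polynomial of $R_D(b)v$ is $(P_0-P_\ell)g_\zeta$, and its squared norm is at most
$$
C\int_{-\pi}^{\pi}e^{-2|t||\theta|}\,|\theta|^{1/2}\,d\theta\le C\,(1+|\operatorname{Im}b-q|)^{-3/2}.
$$
Summing over $q$ gives $\|R_D(b)v\|\le C$. Finally, $\|v\|\le\|bI-D\|_2\,\|R_D(b)v\|\le C\ell$.
\end{proof}

Choose $h=c/\ell$ so that $\|hD\|_2\le1/2$, $\|hv\|\le1$, and all the numbers $z_a=h(a+\frac12)$, $a\in\Lambda$, have modulus at most $1/2$. Define
\begin{equation}\label{eq:example}
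A=\begin{bmatrix}J&0\\hve_k^{\TT}&hD\end{bmatrix},\qquad B=\diag(z_a)_{a\in\Lambda},\qquad S=[\,0,\ \Delta\,].
\end{equation}
The orders of $A$ and $B$ are $\ell^2+k$ and $\ell^2$, and $\|A\|_2\le3$, $\|B\|_2\le1/2$, $\|S\|_2\le C$.

\begin{lemma}\label{lm:example}
For \eqref{eq:example}, the solution of $X_0A-BX_0=S$ satisfies $\|X_0\|_2\ge4\ell^2/5$, and
$$
c/\ell\le\sep_{\F}(A,B)\le C/\ell,\qquad\sep_2(A,B)\le C/\ell^2 .
$$
\end{lemma}

\begin{proof}
With $b=a+\frac12$, we have
$$
R_A(z_a)=\begin{bmatrix}R_J(z_a)&0\\R_D(b)v\,e_k^{\TT}R_J(z_a)&h^{-1}R_D(b)\end{bmatrix}.
$$
By \eqref{eq:J-res} and Lemma~\ref{lm:grid}, $\|R_A(z_a)\|_2\le C\ell$. Since $B$ is diagonal, the Sylvester equation decouples by rows, and $\sep_{\F}(A,B)=\min_a\|R_A(z_a)\|_2^{-1}\ge c/\ell$. Row $a$ of $X_0$ is row $a$ of $-SR_A(z_a)$, so its first entry is
$$
-\big(\Delta R_D(b)v\big)_a\;e_k^{\TT}R_J(z_a)e_1 .
$$
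The first factor is $\frac1{b-a}-\frac1{b-a-1}=4$ if $a+1\in\Lambda$, and $2$ otherwise. By \eqref{eq:J-res}, all $\ell^2$ entries of the first column of $X_0$ have modulus at least $4\ell/5$. Thus $\|X_0\|_2\ge4\ell^2/5$. The two upper bounds follow, because $\|S\|_2\le C$ and $\|S\|_{\F}\le C\ell$.
\end{proof}

This determines the worst case of the linear problem for all dimensions and all separations.

\begin{corollary}\label{cor:worst}
For an integer $d\ge1$ and $0<\delta\le1$, let $\Psi(d,\delta)$ be the supremum of $1/\sep_2(A,B)$ over all $A$ and $B$ of orders at most $d$ with $\|A\|_2\le1$, $\|B\|_2\le1$, and $\sep_{\F}(A,B)\ge\delta$. Then
$$
\frac c\delta\,\min\Big\{\sqrt d,\frac1\delta\Big\}\le\Psi(d,\delta)\le\frac1\delta\,\min\Big\{\sqrt d,\frac8\delta\Big\}.
$$
\end{corollary}

\begin{proof}
The upper bound combines the equivalence of norms with Theorem~\ref{thm:sep}. For the lower bound, let $c_0/\ell$ be the lower bound on $\sep_{\F}$ in Lemma~\ref{lm:example}, and take the largest $\ell=2^k\ge4$ with $2\ell^2\le d$ and $\ell\le c_0/(3\delta)$. Multiply $A$ and $B$ in \eqref{eq:example} by $\delta\ell/c_0\le1/3$. The resulting pair is admissible and has $\sep_2\le C\delta/\ell$, while $\ell\ge c\min\{\sqrt d,1/\delta\}$. If there is no such $\ell$, then $\min\{\sqrt d,1/\delta\}\le C$, and the scalars $A=\delta$ and $B=0$ suffice.
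\end{proof}

So the order of the bound in \eqref{eq:naive} cannot be improved in general while $d$ is below a multiple of $\kappa^2$, and beyond that point Theorem~\ref{thm:inv} takes over. The next theorem deals with both occurrences of $\kappa$ in Theorem~\ref{thm:inv}.

\begin{theorem}\label{thm:sharp}
For every $\ell=2^k\ge4$ and every $\tau>0$, there are $G$ and $\wtd G$ of order $2\ell^2+3k$ as in \eqref{eq:G}, with $E_{11}$, $E_{12}$, and $E_{22}$ all zero, such that
$$
c\ell\le\kappa\le C\ell,\qquad\kappa\gamma\|E_{21}\|_2/\delta^2=\tau,\qquad\eig(\wtd G)=\eig(G),
$$
and the invariant subspace of $\wtd G$ that belongs to $\eig(G_1)$ is $\cR(U_1+U_2X)$, where
\begin{equation}\label{eq:sharp}
\|X\|_2\ge c\,\kappa\,\frac{\|E_{21}\|_2}{\delta},\qquad\sep_{\F}(\what G_1,\what G_2)\le C\,\frac\delta\tau .
\end{equation}
Here $\what G_1$ and $\what G_2$ are given by \eqref{eq:newblocks}.
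\end{theorem}

\begin{proof}
Let $A$, $B$, $S$, and $X_0$ be as in Lemma~\ref{lm:example}. Choose a unit vector $y$ such that $x^{\HH}=y^{\HH}X_0$ has norm $\|X_0\|_2$. Take $U=I$ and, with $\varepsilon>0$,
$$
G_1=\begin{bmatrix}A&0\\0&96J\end{bmatrix},\quad
G_2=\begin{bmatrix}B&0\\0&12J\end{bmatrix},\quad
G_{12}=\begin{bmatrix}0&0\\e_1y^{\HH}&0\end{bmatrix},\quad
E_{21}=\begin{bmatrix}\varepsilon S&0\\0&0\end{bmatrix}.
$$
The Sylvester equation decouples by blocks, so that
$$
\delta=\min\{\sep_{\F}(A,B),\ \sep_{\F}(A,12J),\ \sep_{\F}(96J,G_2)\}.
$$
If a circle of radius $t$ separates the spectra of $M$ and $N$, then Rosenblum's integral gives $1/\sep_{\F}(M,N)\le t\max\|R_M\|_2\|R_N\|_2$, the maximum being taken over the circle. With the circles $|z|=6$ and $|z|=48$ and with \eqref{eq:J-res}, we find $\sep_{\F}(A,12J)\ge6/\ell$ and $\sep_{\F}(96J,G_2)\ge48/\ell$. Therefore $c/\ell\le\delta\le C/\ell$. Also $\gamma=1$ and $12\le\rho(G_1,G_2)\le24$, whence $c\ell\le\kappa\le C\ell$. Choose $\varepsilon$ to produce the prescribed $\tau$. Then
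\begin{equation}\label{eq:tau-eps}
\tau\le C\varepsilon\ell^3 .
\end{equation}

The matrix $X=\left[\begin{smallmatrix}\varepsilon X_0&0\\0&0\end{smallmatrix}\right]$ satisfies $XG_{12}=0$ and solves \eqref{eq:Riccati}, and
$$
\what G_1=\begin{bmatrix}A&0\\\varepsilon e_1x^{\HH}&96J\end{bmatrix},\qquad\what G_2=G_2 .
$$
So the eigenvalues are unchanged, and $X$ gives the invariant subspace that belongs to $\eig(G_1)$. The first inequality in \eqref{eq:sharp} holds because $\|X\|_2\ge4\varepsilon\ell^2/5$ and $\kappa\|E_{21}\|_2/\delta\le C\varepsilon\ell^2$.

For the second one, we solve $[W_1,W_2]\,\what G_1-12J\,[W_1,W_2]=[0,\,e_1e_k^{\TT}]$, whose right-hand side has Frobenius norm one. The second block column and \eqref{eq:J-powers} give
$$
W_2=\sum_{j\ge0}(12J)^je_1e_k^{\TT}(96J)^{-j-1},\qquad W_2e_1=\beta e_1,\qquad\beta=\frac{\ell}{192\,(1-8^{-k})}.
$$
The first block column then reads $W_1A-12JW_1=-\varepsilon\beta e_1x^{\HH}$. Using \eqref{eq:J-powers} again, we get
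$$
W_1=\varepsilon\beta\sum_{j\ge0}(12J)^{-j-1}e_1x^{\HH}A^j,\qquad
e_k^{\TT}W_1=\frac{\varepsilon\beta\ell}{24}\,x^{\HH}\big[I-(A/12)^k\big]^{-1}.
$$
Both series converge since the powers of $J$ are periodic and $\|A\|_2\le3$. As $\|x\|_2\ge4\ell^2/5$ and $\|I-(A/12)^k\|_2\le2$, we have $\|W_1\|_{\F}\ge c\varepsilon\ell^4$. Together with \eqref{eq:tau-eps}, this yields
$$
\sep_{\F}(\what G_1,\what G_2)\le\sep_{\F}(\what G_1,12J)\le\frac{C}{\varepsilon\ell^4}\le\frac{C}{\tau\ell}\le C\,\frac\delta\tau,
$$
as was to be shown.
\end{proof}

The first inequality in \eqref{eq:sharp} shows that the spectral-norm bound in \eqref{eq:X-bd} is attained up to an absolute constant, for arbitrarily large $\kappa$ and arbitrarily small perturbations. The second shows that Theorem~\ref{thm:inv}(c) fails for the continued invariant subspace once $\tau$ exceeds an absolute constant. Hence $\kappa$ in \eqref{eq:cond} cannot be replaced by $o(\kappa)$ if item (c) is kept. Both conclusions carry over to Theorem~\ref{thm:defl} through the pencil $zI-G$. Indeed, there $Y=X$, and eliminating $Y$ from \eqref{eq:T-pencil} shows that $\dif_{\F}(M,I;N,I)\le\sep_{\F}(M,N)$ always, with the reverse inequality up to a constant when $\|M\|_2,\|N\|_2\le C$.

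\begin{remark}
We add three comments on Theorem~\ref{thm:sep}.
\begin{enumerate}[1)]
\item For the Schatten $p$-norm, complex interpolation between the Frobenius norm and the trace or spectral norm reduces the factor $4\kappa_0$ to $(4\kappa_0)^{|1-2/p|}$. This exponent is best possible. For $p\ge2$, the matrix $S$ in \eqref{eq:example} has Schatten $p$-norm at most $C\ell^{2/p}$, whereas that of $X_0$ is at least $4\ell^2/5$. For $p<2$, pass to $\bT'$, that is, exchange $A$ and $B$.
\item The loss is smaller when a short contour separates the spectra. The proof of \eqref{eq:tr-bd} works with $d\mu=dz/(2\pi\ii)$ on any contour that winds once around $\eig(A)$ and not around $\eig(B)$, and it gives
$$
\sep_{\UI}(A,B)\ge\sep_{\F}(A,B)\Big[\frac1\pi\oint\big(\|R_A\|_2+\|R_B\|_2\big)\,|dz|\Big]^{-1/2}.
$$
For example, let $A$ have its spectrum in the open left half-plane, $B=-A^{\HH}$, and $\delta=\sep_{\F}(A,B)$. On the imaginary axis the two resolvents have the same norm, which is at most $2/\delta$ by \eqref{eq:varah}. The boundary of the left half-disc of radius $2\|A\|_2$ then shows that the Lyapunov operator loses a factor of at most $[4+16\|A\|_2/(\pi\delta)]^{1/2}$.
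\item There is no analogue for equations with three terms. Index the coordinates by the words $w$ of length at most $m$ in the letters $1$ and $2$. Let $L_ie_w=e_{iw}$ if $w$ is shorter than $m$, and $L_ie_w=0$ otherwise. The operator $\Phi(X)=L_1^{\TT}XL_1+L_2^{\TT}XL_2$ adds disjoint pairs of entries of $X$, so $\|\Phi(X)\|_{\F}\le\sqrt2\,\|X\|_{\F}$. Hence the solution of $X-\frac23\Phi(X)=S$ always satisfies $\|X\|_{\F}\le18\|S\|_{\F}$, and all coefficients have norm at most one. But for $S=I$, the diagonal entry of $X$ at the empty word is $\sum_{j=0}^m(4/3)^j$, which grows like a power of the order $2^{m+1}-1$.
\end{enumerate}
\end{remark}

\section{Concluding Remarks}\label{sec:concl}
Together with the theorem of Li, Truhar, and Zhang \cite{ltz:2024}, Theorems~\ref{thm:inv} and~\ref{thm:defl} give dimension-free forms of all three of Stewart's theorems in every unitarily invariant norm, with the gap still measured in the Frobenius norm. For singular subspaces the price is an absolute constant. For invariant and deflating subspaces it is one power of $\kappa$, and by Theorem~\ref{thm:sharp} that price has to be paid in the spectral norm. The explanation is Lemma~\ref{lm:key}: a right-hand side of rank one produces a solution whose trace and Frobenius norms compare as if it had rank $O(\kappa^2)$, however large the matrices are.

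Two questions are left open. We proved that the condition \eqref{eq:cond} has the right order for item (c) of Theorem~\ref{thm:inv}, but we do not know whether the bounds \eqref{eq:X-bd} alone survive under a weaker condition. Nor do we know whether the order of the upper bound in \eqref{eq:sep-equiv} is best possible. No attempt was made to optimize the numerical constants.

\end{document}
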